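# Pricing variance swaps with finitely many options: sharp bid/ask spreads under Gaussian-driven volatility

Claude

*Autonomous unpublished manuscript*

**Keywords:** Incomplete market; Risk measure and deviation measure; Variance swap; Rough volatility; Optimal strikes

## Abstract

A weighted variance swap is hedged by holding $n$ European puts of the same maturity and trading the underlying asset continuously. A risk function prices the remaining risk. The log-volatility is a Lipschitz $C^1$ function of a Gaussian Volterra process with Hurst index $H\in(0,1)$, imperfectly correlated with the asset, as in the rough Bergomi, Hull–White and Scott models. Option positions are unrestricted if the log-volatility is bounded, and at most polynomial in $n$ otherwise.

We prove that the smallest bid/ask spread over all choices of strikes has exact order $n^{-2-2H}$, for every continuous sublinear risk function that is strictly compatible with the market. In a risk neutral market this covers the Conditional Value at Risk and every other nontrivial law invariant one. For the Standard Deviation in a risk neutral market we also obtain the exact constant and the limit distribution of the optimal strikes.

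## 1. Introduction

Risk functions provide a way to quote a claim that cannot be replicated: the trader hedges it as well as possible and charges for the remaining risk. Balbás et al. (2010) developed this rule for the risk functions of Artzner et al. (1999) and Rockafellar et al. (2006). Their main application was the variance swap hedged with finitely many options. They argued that its bid/ask spread should be narrow, and computed it in an example with ten states.

A continuum of options, together with trading in the underlying asset, replicates the variance swap (Neuberger, 1994; Carr and Madan, 1998). Demeterfi et al. (1999) replace the continuum by a piecewise linear approximation, and Broadie and Jain (2008) minimize the Standard Deviation of the error. Piecewise linear approximation with $n$ strikes has an error of order $n^{-2}$, and Ma et al. (2016) study how to place the strikes. Davis et al. (2014) give the arbitrage bounds implied by finitely many puts.

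The approximation error can itself be hedged dynamically. Di Tella et al. (2020) solve the resulting quadratic problem for a given set of options and select the strikes numerically. Di Tella et al. (2026) treat the rough Heston model, and Chatziandreou and Karbach (2026) treat several assets. The rate at which the optimal error decreases with $n$ does not seem to be known, even for the Standard Deviation. The difficulty lies in the lower bound. The problem is not convex in the strikes, positions may be very large and of both signs, and the Conditional Value at Risk (*CVaR*) only controls an $L^1$ norm.

This paper determines the rate in stochastic volatility models driven by a Gaussian Volterra process with Hurst index $H$ (Assumption 1). If the log-volatility is unbounded, positions are required to grow at most polynomially in $n$ (Assumption 2). The optimal spread has exact order
$$n^{-2-2H}$$
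for every risk function strictly compatible with the market (Assumption 3). Dynamic hedging therefore improves $n^{-2}$ to $n^{-3}$ when $H=1/2$, and helps less when the volatility is rough. One option portfolio, which depends neither on the model nor on the risk function, attains this order.

Section 2 fixes the market and the pricing rule. Section 3 relates the unhedgeable risk of an option portfolio to a solution of the heat equation. It uses the orthogonal decomposition of Föllmer and Sondermann (1986) and the conditioning argument of Romano and Touzi (1997). Section 4 builds the portfolio. Its strikes are quantiles of a density, as in the sampling designs of Sacks and Ylvisaker (1966) and Stein (1995).

Section 5 contains the first main result, Theorem 6, which gives the order of the spread. Corollary 7 applies it to the *CVaR*. Section 6 contains the second one, Theorem 10. For the Standard Deviation in a risk neutral market, it gives the exact constant and the limit distribution of all asymptotically optimal strikes. Section 7 evaluates the constant in an example, and Section 8 concludes.

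## 2. Preliminaries and notations

Let $B$ and $B'$ be independent Brownian motions on $(\Omega,\mathcal F,Q)$, with augmented filtration $(\mathcal F_t)_{0\le t\le T}$ and $\mathcal F=\mathcal F_T$. The interest rate is zero and $Q$ is the pricing measure. We write $\mathbb E$ and $\mathbb E_t$ for the expectation and the $\mathcal F_t$-conditional expectation under $Q$. For a correlation $\beta$ put
$$\bar\beta=\sqrt{1-\beta^2},\qquad W=\beta B+\bar\beta B',\qquad W^\perp=\bar\beta B-\beta B'.$$
The asset $S=e^X$ starts at $1$ and follows
$$dS_t=S_t\sigma_t\,dW_t,\qquad \sigma_t=e^{\psi(t,Z_t)},\qquad Z_t=\int_0^t(t-r)^{H-1/2}K(t-r)\,dB_r. \tag{1}$$
The claim to be priced is the floating leg of a weighted variance swap,
$$g=\int_0^T\gamma(X_t)\,\sigma_t^2\,dt. \tag{2}$$
A constant $\gamma$ gives the usual variance swap, and an indicator function gives a corridor swap.

**Assumption 1.** We have $0<H<1$ and $|\beta|<1$. The function $K$ is Lipschitz and $K(0)=1$. The functions $\psi$ and $\psi_z$ are continuous, $\psi_z$ is bounded, and $\psi_z(T,\cdot)\not\equiv0$. The function $\gamma$ is Borel, bounded and not almost everywhere zero.

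An affine $\psi(t,\cdot)$ gives the rough Bergomi model of Bayer et al. (2016). With $H=1/2$ it gives the lognormal model of Hull and White (1987) and the exponential Ornstein–Uhlenbeck model of Scott (1987).

Throughout, $\tau=T-t$, $\langle x\rangle=1+|x|$, and $G_v$ is the centered normal density with variance $v$. The letter $C$ denotes constants that may change from line to line. The process $Z$ is Gaussian and Hölder continuous. Hence $\sup\sigma$, $\sup\sigma^{-1}$ and $\sup|X|$ have moments of all orders, and
$$Q\Big(\sup_{t\le r\le T}|Z_r-Z_t|\ge1\Big)=O(\tau^N)\quad\text{for every }N. \tag{3}$$
Given $B$, the variable $X_t$ is normal with mean and variance
$$m_t=\beta\int_0^t\sigma\,dB-\frac12\int_0^t\sigma^2dr,\qquad V_t=\bar\beta^2\int_0^t\sigma^2dr .$$
We denote its conditional density by $\varphi_t=G_{V_t}(\cdot-m_t)$.

Given log-strikes $\mathbf x=(x_1,\dots,x_n)$, let $P_i=(1-e^{X_T-x_i})^+$ be the puts with unit notional. Let $\mu\sim Q$ be the trader's probability and let $1\le p<\infty$. The set $Y_{\mathbf x}$ consists of the pay-offs
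$$y=y_0+\int_0^T\vartheta\,dS+\sum_{i=1}^nw_iP_i\in L^p(\mu)$$
such that $y_0,w_i\in\mathbb R$, the stochastic integral is a $Q$-martingale, and $\sum|w_i|\le M_n$. The price of $y$ is $\mathbb E y$.

**Assumption 2.** We have $n\le M_n\le\infty$. If $\psi$ is unbounded, then $M_n\le n^A$ for some constant $A$.

A risk function is a continuous, subadditive and positively homogeneous map $\rho:L^p(\mu)\to\mathbb R$ with $\rho(y+c)=\rho(y)-c$ for constant $c$. Following Balbás et al. (2010, Expression (32)), the ask price and the bid/ask spread of $g$ are
$$\pi^{\mathbf x}_\rho(g)=\inf\{\rho(y-g):\ y\in Y_{\mathbf x},\ \mathbb Ey\le0\},\qquad \Sigma_\rho(\mathbf x)=\pi^{\mathbf x}_\rho(g)+\pi^{\mathbf x}_\rho(-g). \tag{4}$$
The infimum does not change if we impose $\mathbb Ey=0$.

**Assumption 3** (strict compatibility). The density $d\mu/dQ$ has a finite $Q$-moment of some order greater than one, and there is $\eta>0$ such that
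$$\rho(y)\ge-\mathbb Ey+\eta\,\mathbb E|y-\mathbb Ey|\qquad\text{for all }y\in L^p(\mu)\cap L^1(Q). \tag{5}$$

Assumptions 1 and 2 are in force from now on. The results involve the quantities
$$s=2+2H,\qquad C_s=\frac{2\,\Gamma(s)\,\zeta(2s)}{(2\pi)^{2s}},\qquad \xi_t=\sigma_t\psi_z(t,Z_t),\qquad \alpha=\frac{\bar\beta\,\sigma_T\,\xi_T}{H+1/2},$$
where $\zeta$ is the Riemann zeta function, and
$$\kappa(x)=4\gamma(x)^2\,\mathbb E\big[\alpha^2\sigma_T^{-2s}\varphi_T(x)\big]=\frac{16\bar\beta^2\gamma(x)^2}{(2H+1)^2}\,\mathbb E\big[\psi_z(T,Z_T)^2\sigma_T^{-4H}\varphi_T(x)\big]. \tag{6}$$
Note that $Q(\alpha\neq0)>0$ and that $\int\kappa\langle x\rangle^Ndx<\infty$ for all $N$. By Hölder's inequality, $0<\int\kappa^{1/(2s+1)}dx<\infty$.

## 3. Optimal hedging: the residual risk of an option portfolio

To a portfolio $(x_i,w_i)_{i\le n}$ we associate
$$\nu=2\gamma\,dx-\sum_iw_i\delta_{x_i},\qquad u(v,\cdot)=\nu*G_v,\qquad f'(x)=-\int_{(x,\infty)}e^{x-y}\,\nu(dy).$$
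Thus $u$ solves the heat equation $u_v=\frac12u_{xx}$. Any primitive $f$ of $f'$ is Lipschitz and satisfies $f''-f'=\nu$. With $F_v=f'*G_v$ we have $F_v'-F_v=u(v,\cdot)$.

The Malliavin derivative of the volatility with respect to $B$ is
$$D_t\sigma_r=\xi_rK(r-t)(r-t)^{H-1/2},\qquad t<r.$$
For a fixed $t$ we write $m=m_T-m_t$, $V=V_T-V_t$ and
$$J=\int_t^TD_t\sigma_r\,(dW_r-\sigma_rdr),$$
$$J^0=\beta\int_t^TD_t\sigma_r\,dB_r-\int_t^T\sigma_rD_t\sigma_r\,dr,\qquad J^1=\bar\beta^2\int_t^T\sigma_rD_t\sigma_r\,dr .$$
In every $L^N(Q)$, the variables $J$ and $J^0$ are $O(\tau^H)$, and $J^1$ is $O(\tau^{H+1/2})$.

**Lemma 1.** *There is a decomposition into square integrable martingales*
$$g-\sum_iw_iP_i=\text{const}+\int_0^T\vartheta\,dS+\int_0^TR_t(X_t)\,dW_t^\perp, \tag{7}$$
*where*
$$R_t(x)=\bar\beta\,\mathbb E_t\big[f'(x+X_T-X_t)\,J\big]=\bar\beta\,\mathbb E_t\big[J^0F_V(x+m)+J^1F_V'(x+m)\big]. \tag{8}$$
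*In particular, the function $R_t(\cdot)$ depends only on $B$.*

*Proof.* Let $f_0$ be the function $f$ of the empty portfolio. Itô's formula gives $g=f_0(X_T)-f_0(0)-\int f_0'(X)\sigma\,dW$. Hence the left side of (7) differs from $f(X_T)$ by a constant and an integral with respect to $W$.

The Malliavin derivatives of $X_T$ with respect to $B$ and $B'$ are $\beta\sigma_t+J$ and $\bar\beta\sigma_t$. Its derivative with respect to $W^\perp$ is therefore $\bar\beta J$. Since $f$ is Lipschitz and $X_T$ has a density, the chain rule and the Clark–Ocone formula (Nualart, 2006) give (7) and the first equality in (8).

Given $B$ and $\mathcal F_t$, the pair $(X_T-X_t,J)$ is Gaussian with mean $(m,J^0)$. Its first component has variance $V$, and the covariance is $J^1$. Gaussian integration by parts gives the second equality. □

Trading in $S$ changes only the first integral in (7). The next lemma describes the second integrand near maturity. Its error term is expressed through $u$ itself, which will allow us to handle positions of any size.

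**Lemma 2.** *Let $\psi$ be bounded and put $\theta=\frac12\bar\beta^2\inf e^{2\psi}$. There are a constant $L$ and $\sigma(B)$-measurable variables $\epsilon_t$, independent of the portfolio, such that $\epsilon_t\to0$ almost surely as $t\to T$ and*
$$\big|\tau^{-H-1/2}R_t-\alpha\,u(\sigma_T^2\tau,\cdot)\big|\le\epsilon_t\,|u(\theta\tau,\cdot)|*G_{L\tau}. \tag{9}$$

As usual, sets of $dt\otimes dQ$ measure zero are disregarded.

*Proof.* Put $(\hat m,\hat V,\hat J^0,\hat J^1)=(m/\tau^{1/2},\,V/\tau,\,J^0/\tau^H,\,J^1/\tau^{H+1/2})$. Then (8) reads
$$R_t(x)=\tau^H\int F_{\theta\tau}(x+\sqrt\tau z)\,k_t(z)\,dz,$$
where
$$k_t(z)=\bar\beta\,\mathbb E_t\big[\hat J^0G_{\hat V-\theta}(z-\hat m)-\hat J^1G'_{\hat V-\theta}(z-\hat m)\big].$$
Here $\theta\le\hat V-\theta\le C$, $|\hat J^1|\le C$ and $\mathbb E_t|\hat J^0|^2\le C$. Moreover $\hat m$ has uniformly Gaussian conditional tails. Hence $|k_t(z)|\le Ce^{-z^2/C}$.

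Let $\Delta_t$ be the sum of the oscillations of $\sigma$ and $\xi$ on $[t,T]$, and put
$$d_t=(\mathbb E_t\Delta_t^2)^{1/2}+\Delta_t+\sqrt\tau.$$
The process $\Delta$ is bounded and decreases to zero. For $t\ge t_0$ we have $\mathbb E_t\Delta_t^2\le\mathbb E_t\Delta_{t_0}^2$, and the right side tends to $\Delta^2_{t_0}$ as $t\to T$. Thus $d_t\to0$ almost surely.

In conditional $L^2$ norm, the vector $(\hat m,\hat V,\hat J^0,\hat J^1)$ lies within $Cd_t$ of
$$\Big(\beta\sigma_tN_1,\ \bar\beta^2\sigma_t^2,\ \beta\xi_tN_2,\ \frac{\bar\beta^2\sigma_t\xi_t}{H+1/2}\Big),$$
where $N_1=\tau^{-1/2}(B_T-B_t)$ and $N_2=\tau^{-H}\int_t^T(r-t)^{H-1/2}dB_r$. These are jointly normal with covariance $1/(H+1/2)$. If this vector is used in the definition of $k_t$, Gaussian integration by parts yields $-\bar\beta\sigma_t\xi_t(H+\frac12)^{-1}G'_{\sigma_t^2-\theta}$. Replacing $(\sigma_t,\xi_t)$ by $(\sigma_T,\xi_T)$ costs another $Cd_t$. Therefore
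$$\big|k_t(z)+\alpha G'_{\sigma_T^2-\theta}(z)\big|\le C\min\{d_t,\,e^{-z^2/C}\}. \tag{10}$$

Girsanov's theorem gives $\mathbb E_t[e^{X_T-X_t}J]=0$, which means that $\int e^{\sqrt\tau z}k_t(z)\,dz=0$. Hence
$$\ell_t(z):=\int_z^\infty e^{\sqrt\tau(y-z)}k_t(y)\,dy=-\int_{-\infty}^ze^{\sqrt\tau(y-z)}k_t(y)\,dy .$$
Use the first expression for $z\ge0$ and the second for $z<0$. Together with (10) they give $|\ell_t-\alpha G_{\sigma_T^2-\theta}|\le C\sqrt{d_t}\,G_L$ for a suitable $L$.

Since $\ell_t'+\sqrt\tau\,\ell_t=-k_t$, integration by parts leads to
$$R_t(x)=\tau^{H+1/2}\int u(\theta\tau,x+\sqrt\tau z)\,\ell_t(z)\,dz .$$
The semigroup property of $G$ now gives (9) with $\epsilon_t=C\sqrt{d_t}$. □

For a sequence of portfolios, the $n$th having $n$ options, we will study
$$I_n=n^{2s}\int_{T-1/n}^TR_t(X_t)^2\,dt .$$
The dependence of $R$ and $u$ on $n$ is not displayed. The following lemma reduces the general case to a bounded $\psi$. It is the only place where the upper bound on $M_n$ is used.

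**Lemma 3.** *Let $A_j=\{\sup|Z|\le j\}$. There is a bounded function $\psi^j$, with the regularity of Assumption 1, that equals $\psi$ for $|z|\le j+1$ and has the following property. For every sequence of portfolios with $\sum|w_i|\le M_n$, the variables $I_n^j$ of the model with $\psi^j$ satisfy*
$$1_{A_j}\Big(\sqrt{I_n}-\sqrt{I_n^j}\Big)\to0\quad\text{in }L^2(Q).$$
*On $A_j$ the two models have the same $\alpha$, $\sigma_T$ and $\varphi_T$.*

*Proof.* If $\psi$ is bounded take $\psi^j=\psi$. Otherwise compose $\psi(t,\cdot)$ with a smooth bounded Lipschitz function equal to the identity on $[-j-1,j+1]$.

Let $O_t$ be the event in (3). On $\{\sup_{r\le t}|Z_r|\le j\}\setminus O_t$ the two models coincide. Thus (8) gives
$$1_{A_j}\big|R_t(X_t)-R^j_t(X^j_t)\big|\le\|f'\|_\infty\,\mathbb E_t\big[(|J|+|\tilde J|)1_{O_t}\big],$$
where $\tilde J$ is the variable $J$ of the second model. Since $\|f'\|_\infty\le Cn^A$, Hölder's inequality and (3) bound the $L^2$ norm of the right side by $C_Nn^A\tau^N$ for every $N$. Now integrate over $\tau\le1/n$. □

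## 4. Building the option portfolio

Let $\lambda$ be a continuous probability density such that $\lambda(x)\langle x\rangle^2$ is bounded above and away from zero. Let $\Lambda$ be its distribution function and take the log-strikes
$$x_i=\Lambda^{-1}\Big(\frac i{n+1}\Big),\qquad i=1,\dots,n.$$
For a function $F$, let $\Pi F$ be given on $[x_i,x_{i+1})$ by the cubic polynomial interpolating $F$ at $x_{i-1},\dots,x_{i+2}$. For large $n$ define the positions by the identity
$$\sum_iw_iF(x_i)=2\int_{|y|\le n^{1/4}}\gamma(y)\,\Pi F(y)\,dy\qquad\text{for all }F. \tag{11}$$

For any measurable $\lambda\ge0$, with the convention $0\cdot\infty=0$, we put
$$\mathcal I(\lambda)=4C_s\alpha^2\sigma_T^{-2s}\int\gamma^2\varphi_T\lambda^{-2s}dx,\qquad\text{so that}\qquad\mathbb E\,\mathcal I(\lambda)=C_s\int\kappa\lambda^{-2s}dx .$$

**Proposition 4.** *The portfolios (11) satisfy $\sum|w_i|\le Cn^{1/4}$, and:*

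(a) *$\int_0^TR_t(X_t)\,dW_t^\perp$ is $O(n^{-s})$ in every $L^N(Q)$, $N<\infty$.*

(b) *$n^{2s}\,\mathbb E\int_0^TR_t(X_t)^2dt\to C_s\int\kappa\lambda^{-2s}dx$.*

*Proof.* In the range used by (11), the gaps near a point $y$ are comparable to $h(y)=1/(n\lambda(y))\le C\langle y\rangle^2/n$. The cardinal functions of $\Pi$ are therefore uniformly bounded and $|w_i|\le Ch(x_i)$. This gives the first claim.

(a) Let $j\in\{1,4\}$. By Taylor's formula, the integral of $|F-\Pi F|$ over $[x_i,x_{i+1}]$ is at most $Ch(x_i)^j\int_{x_{i-1}}^{x_{i+2}}|F^{(j)}|$. For $|y|>n^{1/4}$ we have $1\le n^{-j}\langle y\rangle^{16}$. Hence, for smooth rapidly decreasing $F$,
$$\Big|\int F\,d\nu\Big|\le Cn^{-j}\int\langle y\rangle^{16}\big(|F|+|F^{(j)}|\big)\,dy .$$
Apply this to $F=G_v(x-\cdot)$. Apply it also to $F(y)=\int_0^\infty e^{-r}G_v(x+r-y)\,dr$, which satisfies $F'+F=G_v(x-\cdot)$ and $\int F\,d\nu=-F_v(x)$. We obtain
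$$\begin{aligned}|u(v,x)|&\le Cn^{-j}(\langle x\rangle+\sqrt v)^{16}\,(1+v^{-j/2}),\\ |F_v(x)|&\le Cn^{-j}(\langle x\rangle+\sqrt v)^{16}\,(1+v^{(1-j)/2}).\end{aligned} \tag{12}$$
Insert these bounds in (8), and recall that $F_V'=F_V+u(V,\cdot)$ and $V\ge\bar\beta^2\tau\inf_r\sigma_r^2$. Hölder's inequality gives
$$\|R_t(X_t)\|_{L^N}^2\le C_N\,\tau^{s-1}\min\{(n^2\tau)^{-1},(n^2\tau)^{-4}\}.$$
Since $1<s<4$, the integral of the right side over $[0,T]$ is $O(n^{-2s})$. The inequalities of Minkowski and Burkholder–Davis–Gundy give (a).

(b) The last bound also shows that $I_n$ is bounded in $L^2(Q)$ and that the times $\tau>1/n$ contribute $o(n^{-2s})$. So we must prove that $\mathbb EI_n\to\mathbb E\,\mathcal I(\lambda)$.

Suppose first that $\psi$ is bounded. Let
$$\Theta_r(y)=\sum_{l\in\mathbb Z}G_r(y-l)=\sum_{k\in\mathbb Z}e^{-2\pi^2k^2r}e^{2\pi iky}$$
be the periodic heat kernel. Let $x$ be a Lebesgue point of $\gamma$. Within distance $O(1/n)$ of $x$ the strikes are asymptotically equidistant, so $n\lambda(x)w_i\to2\gamma(x)$ there. Consequently, for each $r>0$,
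$$u(r/n^2,x)-2\gamma(x)\Big[1-\Theta_{r\lambda(x)^2}\big((n+1)\Lambda(x)\big)\Big]\to0 .$$
By the Riemann–Lebesgue lemma, the square of the bracket converges weakly on bounded intervals to its mean over a period. This mean is $2\sum_{k\ge1}e^{-4\pi^2k^2r\lambda(x)^2}$, and its integral against $r^{s-1}dr$ is $C_s\lambda(x)^{-2s}$.

The substitution $r=n^2\sigma_T^2\tau$ gives
$$\mathbb E[I_n\mid B]=\sigma_T^{-2s}\int_0^{n\sigma_T^2}r^{s-1}\int\big(\tau^{-H-1/2}R_t(x)\big)^2\varphi_t(x)\,dx\,dr .$$
By (9) and (12), the expression in parentheses is at most $C\langle x\rangle^{16}\min\{r^{-1/2},r^{-2}\}$ in absolute value, and it differs from $\alpha u(r/n^2,x)$ by $o(1)$. Dominated convergence yields $\mathbb E[I_n\mid B]\to\mathcal I(\lambda)$ almost surely.

For a general $\psi$, apply this to $\psi^j$. Boundedness in $L^2$ and Lemma 3 give $\mathbb E[1_{A_j}I_n]\to\mathbb E[1_{A_j}\mathcal I(\lambda)]$. Finally, $\mathbb E[1_{A_j^c}I_n]\le CQ(A_j^c)^{1/2}$, which tends to zero as $j\to\infty$. □

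## 5. Pricing rules: the order of the bid/ask spread

The lower bounds will be proved conditionally on $B$. Suppose for the moment that $\psi$ is bounded. Fix any sequence of portfolios, and a path of $B$ for which $\alpha\ne0$ and Lemma 2 holds. Constants may depend on this path but not on $n$.

Put $v=\sigma_T^2\tau$, $v_n=\sigma_T^2/n$ and $U(v,x)=R_t(x)/(\alpha\tau^{H+1/2})$. Then
$$I_n=\alpha^2\sigma_T^{-2s}\,n^{2s}\int_0^{v_n}v^{s-1}U(v,X_t)^2\,dv . \tag{13}$$
Divide $\theta$ and $L$ by $\sigma_T^2$ and keep their names, so that $0<\theta\le1/2$. Lemma 2 becomes
$$|U(v,\cdot)-u(v,\cdot)|\le\varepsilon_n\,|u(\theta v,\cdot)|*G_{Lv}\quad\text{for }v\le v_n,\qquad\varepsilon_n\to0. \tag{14}$$

Let $q=1/s<1$. We use the local maximum principle for the heat equation, which holds for every positive exponent (Lieberman, 1996). For a solution defined near $[v-h^2,v]\times[x-h,x+h]$ it states that
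$$|u(v,x)|^q\le Ch^{-3}\int_{v-h^2}^v\int_{x-h}^{x+h}|u|^q . \tag{15}$$
Split the convolution in (14) into intervals of length $\sqrt v$ and bound $|u|$ by its maximum on each one. The subadditivity of $y\mapsto y^q$ and (15) then give, for some $L'\ge L$,
$$\big(|u(\theta v,\cdot)|*G_{Lv}\big)^q\le\frac Cv\int_{\theta v/2}^{\theta v}|u(v',\cdot)|^q*G_{L'v}\,dv' . \tag{16}$$

To absorb these convolutions we use Gaussian weights that widen as $v$ decreases. Fix $0<a<V_T$ and put
$$\omega=G_a(\cdot-m_T),\qquad\omega_v=G_{a+2L'(v_n-v)}(\cdot-m_T).$$
Comparing normal densities shows that, for large $n$ and uniformly in $v\le v_n$,
$$\varphi_t\ge\big(\sqrt{a/V_T}-o(1)\big)\,\omega_v,\qquad\omega_v\ge(1-o(1))\,\omega, \tag{17}$$
$$\omega_v*G_{lv}\le2\,\omega_{v'}\qquad\text{for }0<l\le L',\ v'\le\theta v. \tag{18}$$

**Lemma 5.** *If $\psi$ is bounded, then for every sequence of portfolios $\liminf_n\mathbb E[I_n^{q/2}\mid B]>0$ almost surely on $\{\alpha\ne0\}$.*

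*Proof.* Write $e_n=\mathbb E[I_n^{q/2}\mid B]$, and for $v\le v_n/2$ let
$$N(v)=\frac1v\int_v^{2v}\int|u(v',x)|^q\,\omega_{v'}(x)\,dx\,dv' .$$
By (17), Jensen's inequality and (13), the same expression with $U$ in place of $u$ is at most $Ce_n(n^2v)^{-sq/2}=Ce_n/(n\sqrt v)$. Hence (14), (16) and (18) give
$$N(v)\le\frac{Ce_n}{n\sqrt v}+C\varepsilon_n^q\sup_{\theta v/2\le v'\le\theta v}N(v').$$
For each fixed $n$ we have $|u|=O(v^{-1/2})$, so $\sup_v\sqrt v\,N(v)$ is finite. For large $n$ the last term can therefore be absorbed, and
$$N(v)\le\frac{Ce_n}{n\sqrt v}. \tag{19}$$

Suppose that $e_n\to0$ along a subsequence. Fix $\delta\in(0,1)$ and put $h=\delta/n$. Summing (19) over dyadic values of $v$ shows that, for every bounded interval $E$,
$$h^{-2}\int_0^{h^2}\int_E|u|^q\,dx\,dv\to0. \tag{20}$$
Call $x\in E$ good if its distance to every log-strike exceeds $h$ and
$$h^{-3}\int_0^{h^2}\int_{x-h}^{x+h}|u|^q\le1 .$$
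By (20), applied to a slightly larger interval, the other points of $E$ have measure at most $2\delta+o(1)$.

Let $x$ be good and put $u^0=u-2\gamma*G_v$. Extended by zero to $v\le0$, the function $u^0$ solves the heat equation on $\mathbb R\times(x-h,x+h)$. By (15) it is bounded on $(-h^2/2,h^2)\times(x-h/2,x+h/2)$ by a constant independent of $n$ and $\delta$. The interior estimate for $u^0_v$ then gives $|u^0(v,x)|\le Cv/h^2$ for $0<v<h^2$.

Integrate $|2\gamma*G_v|^q\le|u|^q+|u^0|^q$ over the good points and average over $0<v<\delta h^2$. On the remaining points use the boundedness of $\gamma$. Since $\gamma*G_v\to\gamma$ in $L^1(E)$, in the limit we obtain $\int_E|\gamma|^q\le C\delta^q$, with $C$ independent of $\delta$. As $\delta$ and $E$ are arbitrary, $\gamma=0$ almost everywhere, contrary to Assumption 1. □

**Theorem 6.** *Under Assumptions 1, 2 and 3 there are constants $0<c<C$ such that, for all large $n$:*

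(a) *For every $\mathbf x\in\mathbb R^n$, $\ \pi_\rho^{\mathbf x}(\pm g)\ge\pm\mathbb Eg+c\,n^{-2-2H}$.*

(b) *For the strikes of Section 4, $\ \pi_\rho^{\mathbf x}(\pm g)\le\pm\mathbb Eg+C\,n^{-2-2H}$.*

*In particular, $\inf_{\mathbf x\in\mathbb R^n}\Sigma_\rho(\mathbf x)$ has exact order $n^{-2-2H}$.*

*Proof.* It suffices to consider $g$, since $-g$ corresponds to $-\gamma$.

(a) For each $n$ take any log-strikes $\mathbf x$ and any $y_n\in Y_{\mathbf x}$ with $\mathbb Ey_n=0$. The martingale $\mathcal M_t=\mathbb E_t[g-y_n]-\mathbb Eg$ is continuous, and by (7) its quadratic variation is at least $\int_0^TR_t(X_t)^2dt$. The Burkholder–Davis–Gundy inequality, followed by Doob's weak inequality with $q<1$, gives
$$\mathbb EI_n^{q/2}\le Cn^{sq}\,\mathbb E\sup_t|\mathcal M_t|^q\le C\big(n^s\,\mathbb E|\mathcal M_T|\big)^q .$$
Choose $j$ with $Q(A_j\cap\{\alpha\ne0\})>0$. By Lemma 3, Fatou's lemma and Lemma 5,
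$$\liminf_n\mathbb EI_n^{q/2}\ge\liminf_n\mathbb E\big[1_{A_j}(I_n^j)^{q/2}\big]>0 .$$
Hence $\liminf n^s\,\mathbb E|\mathcal M_T|>0$. By (5), $\rho(y_n-g)\ge\mathbb Eg+\eta\,\mathbb E|\mathcal M_T|$. Applying this to strikes and hedges that are optimal up to $o(n^{-s})$ proves (a).

(b) Take the positions (11), which respect the limit $M_n$ for large $n$, and the strategy $\vartheta$ of (7). Choose the constant so that $\mathbb Ey=0$. Then $y-g=-\mathbb Eg-\int R_t(X_t)\,dW^\perp_t$. By Proposition 4(a), Hölder's inequality and the moment condition on $d\mu/dQ$, the integral is $O(n^{-s})$ in $L^p(\mu)$. Since $\rho$ is continuous and positively homogeneous, $\rho\le C\|\cdot\|_{L^p(\mu)}$, and (b) follows. □

**Corollary 7.** *Let Assumptions 1 and 2 hold and let $\mu=Q$. The conclusions of Theorem 6 hold for every law invariant risk function other than $-\mathbb E$. In particular, they hold for the CVaR at every level of confidence in $(0,1)$.*

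*Proof.* We check (5). The sub-gradient $\Delta_\rho=\{z:-\mathbb E(yz)\le\rho(y)\text{ for all }y\}$ consists of variables with mean one and contains a non-constant $z$. By law invariance it contains every variable dominated by $z$ in the convex order (Dana, 2005). These include the conditional expectation of $z$ given $1_{\{z>1\}}$, and hence every variable with mean one that lies between its two values.

Thus, for some $\eta>0$, we have $1+e\in\Delta_\rho$ whenever $\mathbb Ee=0$ and $|e|\le2\eta$. Take $e=\eta(\mathbb E\chi-\chi)$ with $\chi=\operatorname{sign}(y-\mathbb Ey)$. □

**Remark 1.** A risk premium is also allowed. The same choice of $e$ gives (5) if $\rho$ is $c$ times the $\mu$-Standard Deviation minus the $\mu$-expectation, provided that $c$ exceeds the $\mu$-Standard Deviation of $dQ/d\mu$.

## 6. Dealing with the Standard Deviation

To obtain the exact constant we must show that irregular strikes and short positions cannot beat a locally equidistant grid. The first lemma is a periodic version of this fact. It belongs to the classical theory of optimal quadrature, and no novelty is claimed for it. We include a proof, which combines the zero counting method of that theory (see Zhensykbaev, 1981) with the interpolation method of Cohn and Kumar (2007).

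**Lemma 8.** *For $r>0$, points $x_1,\dots,x_m\in\mathbb R/\mathbb Z$ and real weights with $\sum w_i=1$,*
$$\mathcal E:=\sum_{i,j}w_iw_j\Theta_r(x_i-x_j)\ge\sum_{k\in\mathbb Z}e^{-2\pi^2m^2k^2r}.$$
*The right side is the value of $\mathcal E$ for equidistant points with equal weights.*

*Proof.* We first reduce to positive weights. For $\delta>0$, the function $\mathcal E+2\delta\sum|w_i|$ attains its minimum over the points and the weights. After merging equal points and deleting zero weights, the function $P=\sum w_i\Theta_r(\cdot-x_i)$ satisfies the first order conditions
$$P'(x_i)=0,\qquad P(x_i)=b\ \text{ if }w_i>0,\qquad P(x_i)=b+2\delta\ \text{ if }w_i<0,$$
for some number $b$. Multiplying by $w_i$ and summing gives $b\ge\mathcal E>1$, whereas $P$ has mean one.

Let $m_+$ be the number of positive weights, and suppose that some weight is negative. Then $P-b$ takes both signs, so it has at least two zeros of odd order. It also has a multiple zero at each point with positive weight. Hence it has at least $2m_++2$ zeros, counted with multiplicity.

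On the other hand, for small $r'$ the function $\sum w_i\Theta_{r'}(\cdot-x_i)-b$ has exactly $2m_+$ zeros, all simple. By Sturm's theorem, the number of zeros of a nonzero periodic solution of the heat equation, counted with multiplicity, does not increase with time (see Angenent, 1988). This contradiction shows that the minimizer has positive weights. Letting $\delta\to0$, it suffices to treat $w_i\ge0$. We may assume $m\ge2$.

By Jacobi's triple product, with $\varrho=e^{-2\pi^2r}$ and $t=\cos2\pi x$,
$$\Theta_r(x)=\Phi(t):=\prod_{j\ge1}(1-\varrho^{2j})(1+\varrho^{4j-2}+2\varrho^{2j-1}t).$$
Hence $\Phi$ and all its derivatives are nonnegative on $[-1,1]$. Let $t_1\le\dots\le t_{m-1}$ be the numbers $\cos(2\pi j/m)$, $1\le j<m$, and let $\Psi$ be the Hermite interpolant of $\Phi$ at them. Every node other than $-1$ is double, so the remainder formula gives $\Psi\le\Phi$ on $[-1,1]$. By Newton's formula, $\Psi$ is a nonnegative combination of the products $\prod_{j\le l}(t-t_j)$, $0\le l\le m-2$.

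With $z=e^{2\pi ix}$, each such product equals $(2z)^{-l}\mathcal Q_N(z)\mathcal Q_{N'}(z)$ for some $N,N'\le m-1$, where
$$\mathcal Q_N(z)=\prod_{j=0}^{N-1}\big(z+e^{i\pi(2j-N+1)/m}\big)=\sum_{k=0}^Nz^k\prod_{j=1}^k\frac{\sin((N-j+1)\pi/m)}{\sin(j\pi/m)}.$$
The last equality is Gauss's binomial theorem, and the coefficients are positive. Therefore $h(x)=\Psi(\cos2\pi x)$ has nonnegative Fourier coefficients. For $w_i\ge0$ we conclude that
$$\mathcal E\ge\sum_{i,j}w_iw_jh(x_i-x_j)+\big(\Theta_r(0)-h(0)\big)\sum_iw_i^2\ge\int_0^1h+\frac{\Theta_r(0)-h(0)}m .$$
The degree of $h$ is less than $m$, and $h=\Theta_r$ at $j/m$ for $1\le j<m$. So both inequalities are equalities for equidistant points with equal weights. □

We now pass from the circle to the line. Below, $|D|^s$ is the Fourier multiplier with symbol $|k|^s$, where $k$ is the angular frequency.

**Lemma 9.** *Let $\phi\in L^1(\mathbb R)\cap L^2(\mathbb R)$, and let $w^n$ be a signed measure carried by $n$ points $x_1^n,\dots,x_n^n$. Suppose that $\frac1n\sum_i\delta_{x_i^n}$ converges vaguely to a measure $\mathfrak m$ whose absolutely continuous part has density $\lambda$. If $n^2v_n\to\infty$, then*
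$$\liminf_n\ n^{2s}\int_0^{v_n}v^{s-1}\big\|(\phi\,dx-w^n)*G_v\big\|_2^2\,dv\ \ge\ C_s\int\phi^2\lambda^{-2s}dx .$$

*Proof.* Denote the expression under the lower limit by $\mathcal D_n$. By scaling,
$$\Big(\int_0^{v_n}v^{s-1}e^{-vk^2}dv\Big)^{-1}\le\frac{|k|^{2s}}{\Gamma(s)}+Cv_n^{-s}.$$
Plancherel's theorem then gives, for every $F$ in the Sobolev space $H^s(\mathbb R)$ that vanishes at the points $x_i^n$,
$$\mathcal D_n\ge2\int\phi F-n^{-2s}\Big(\frac{\||D|^sF\|_2^2}{\Gamma(s)}+Cv_n^{-s}\|F\|_2^2\Big). \tag{21}$$

We first construct periodic test functions. Take at most $m$ points on $\mathbb R/\mathbb Z$, and put $\hat w(k)=\sum_j w_je^{-2\pi ikx_j}$. Choose the weights, with sum one, that minimize $e=\sum_{k\ne0}|k|^{-2s}|\hat w(k)|^2$. Subtracting one from both sides of Lemma 8 and integrating against $r^{s-1}dr$ shows that $e\ge2\zeta(2s)m^{-2s}$. The first order conditions say that
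$$F(x)=1-\frac1e\sum_{k\ne0}|k|^{-2s}\hat w(k)\exp(2\pi ikx)$$
vanishes at the points. Rescaled to a period $E$ of length $\ell$, this function has mean one and
$$\||D|^sF\|^2_{L^2(E)}=\frac{\ell\,(2\pi/\ell)^{2s}}e\le\frac{\Gamma(s)}{C_s}\,\ell\,\Big(\frac m\ell\Big)^{2s}. \tag{22}$$

Fix $\delta\in(0,1)$ and split a bounded interval into closed intervals $E_j$ of length $\ell$. Let $\phi_j$ be the mean of $\phi$ on $E_j$, and put
$$\lambda_j=(1+\delta)\big(\mathfrak m(E_j)/\ell+\delta\big).$$
To the points $x_i^n$ in $E_j$ add $\lfloor\delta n\ell\lambda_j/(1+\delta)\rfloor$ equidistant ones. For large $n$ there are at most $n\ell\lambda_j$ points in all, and their gaps are at most $h=C/(\delta n\lambda_j)$.

Let $F_j$ be the periodic function constructed above for these points. Poincaré's inequality and interpolation give $\|F_j\|\le h\|F_j'\|\le h\|F_j\|^{1-1/s}\||D|^sF_j\|^{1/s}$ in $L^2(E_j)$. With (22) this yields
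$$\|F_j\|_{L^2(E_j)}\le C\delta^{-s}\sqrt\ell . \tag{23}$$

Take smooth functions $0\le\chi_j\le1$ supported in the interior of $E_j$, and put
$$F=\sum_ja_j\chi_jF_j,\qquad a_j=C_s\phi_j\lambda_j^{-2s}.$$
This function vanishes at all the points $x_i^n$. Moreover,
$$\big\||D|^s(\chi_jF_j)-\chi_j|D|^sF_j\big\|_2\le C\|F_j\|_{H^{s-1}(E_j)}=O(n^{s-1}).$$
Indeed, the inequality follows from the Fourier series of $F_j$, the rapid decay of $\hat\chi_j$, and the bound $\big||k'|^s-|k|^s\big|\le C\langle k\rangle^{s-1}\langle k'-k\rangle^s$. The order $n^{s-1}$ follows by interpolation between (22) and (23).

Inserting $F$ in (21), and using (22), (23) and the mean of $F_j$, we find
$$\liminf_n\mathcal D_n\ge C_s\sum_j\ell\,\phi_j^2\lambda_j^{-2s}-C\delta^{-3s}\|\phi\|_2\Big(\sum_j\|\phi\chi_j-\phi_j\|^2_{L^2(E_j)}\Big)^{1/2},$$
where $C$ depends only on $s$. Let $\chi_j\uparrow1$, and then let $\ell\to0$ along dyadic partitions. The last term disappears. By Lebesgue's differentiation theorem and Fatou's lemma, the lower limit of the first term is at least $C_s\int\phi^2\big((1+\delta)(\lambda+\delta)\big)^{-2s}$ over the chosen interval. Finally let the interval increase to $\mathbb R$ and let $\delta\to0$. □

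**Theorem 10.** *Let Assumptions 1 and 2 hold. Let $\mu=Q$, $p=2$ and $\rho(y)=\sqrt{\operatorname{Var}y}-\mathbb Ey$. Then*
$$\lim_{n\to\infty}n^{2+2H}\inf_{\mathbf x\in\mathbb R^n}\Sigma_\rho(\mathbf x)=2\sqrt{C_s}\,\Big(\int\kappa^{1/(5+4H)}dx\Big)^{(5+4H)/2}. \tag{24}$$
*Furthermore, if $n^{2+2H}\Sigma_\rho(\mathbf x^n)$ converges to this limit for some $\mathbf x^n\in\mathbb R^n$, then $\frac1n\sum_i\delta_{x_i^n}$ converges weakly to the probability with density*
$$\lambda^*=\frac{\kappa^{1/(5+4H)}}{\int\kappa^{1/(5+4H)}dx}. \tag{25}$$

*Proof.* By (7) and orthogonality,
$$\Sigma_\rho(\mathbf x)=2\inf\Big\{\Big(\mathbb E\int_0^TR_t(X_t)^2dt\Big)^{1/2}:\ \sum|w_i|\le M_n\Big\}.$$
Note that $5+4H=2s+1$. For $\lambda\ge0$ with $\int\lambda\le1$, Hölder's inequality gives
$$\int\kappa\lambda^{-2s}dx\ge\Big(\int\kappa^{1/(2s+1)}dx\Big)^{2s+1}, \tag{26}$$
with equality only for $\lambda=\lambda^*$.

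For the upper bound, apply Proposition 4(b) to $\lambda=(1-\delta)\lambda_j+\delta/(\pi(1+x^2))$, where the $\lambda_j$ are continuous densities with compact support that converge to $\lambda^*$ almost everywhere. Let $j\to\infty$ by dominated convergence, and then let $\delta\to0$.

For the lower bound, take any sequence of portfolios with $\sum|w_i|\le M_n$. Pass to any subsequence along which the empirical measures of the log-strikes converge vaguely. Let $\lambda$ be the density of the absolutely continuous part of the limit. We claim that
$$\liminf_n\mathbb EI_n\ge C_s\int\kappa\lambda^{-2s}dx . \tag{27}$$

Suppose first that $\psi$ is bounded, and fix a path of $B$ as in Section 5. Consider the norm
$$\|u\|_n^2=n^{2s}\int_0^{v_n}v^{s-1}\int u(v,x)^2\,\omega_v(x)\,dx\,dv,$$
which is finite because $|u|=O(v^{-1/2})$. By (14), Jensen's inequality and (18), $\|U-u\|_n\le C\varepsilon_n\|u\|_n$. Hence (13) and (17) give
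$$\mathbb E[I_n\mid B]\ge\big(\sqrt{a/V_T}-o(1)\big)\,\alpha^2\sigma_T^{-2s}\,n^{2s}\int_0^{v_n}v^{s-1}\int u^2\omega\,dx\,dv . \tag{28}$$

Next we move the weight onto the measure. The function $\sqrt\omega$ is a multiple of $G_{2a}(\cdot-m_T)$. With $v'=2av/(2a+v)$ and $x'=(2ax+vm_T)/(2a+v)$,
$$G_{2a}(y-m_T)\,G_v(x-y)=G_{2a+v}(x-m_T)\,G_{v'}(x'-y).$$
Integrate this identity against $\nu(dy)$, square it and integrate in $x$. We obtain
$$\|(\sqrt\omega\,\nu)*G_v\|_2^2=\int u(v',x')^2\,\omega(x')\,e^{-v(x'-m_T)^2/(4a^2)}dx'\le\int u(v',x')^2\,\omega(x')\,dx' .$$
For $v\le v_n$ we have $v'\le v$ and $v^{s-1}dv=(1+o(1))\,v'^{\,s-1}dv'$. The measure $\sqrt\omega\,\nu$ is $2\gamma\sqrt\omega\,dx$ minus a measure carried by the log-strikes. So Lemma 9 and (28) give
$$\liminf_n\mathbb E[I_n\mid B]\ge\sqrt{a/V_T}\ \,4C_s\alpha^2\sigma_T^{-2s}\int\gamma^2\omega\,\lambda^{-2s}dx .$$
Letting $a\uparrow V_T$ and using Fatou's lemma, $\liminf\mathbb E[I_n\mid B]\ge\mathcal I(\lambda)$. This inequality is trivial when $\alpha=0$.

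For a general $\psi$, Lemma 3 and Fatou's lemma now give $\liminf\mathbb EI_n\ge\mathbb E[1_{A_j}\mathcal I(\lambda)]$ for every $j$. This proves (27), and (26) completes the proof of (24).

Finally, along an asymptotically optimal sequence, (27) forces equality in (26) for every vague limit point. Thus $\lambda=\lambda^*$. As $\lambda^*$ has mass one, the limit has no singular part and no mass escapes to infinity. Hence the convergence is weak. □

## 7. Examples and applications

Take the usual variance swap, $\gamma=1$, and lognormal volatility, $\psi(t,z)=\log\sigma_0+\varsigma z$ with $\varsigma>0$ and $K=1$. Let $M_n=n$. By (6) and (25), the optimal density of log-strikes for the Standard Deviation is proportional to
$$\Big(\mathbb E\big[\sigma_T^{-4H}\mid X_T=x\big]\cdot\text{(density of }X_T\text{ at }x)\Big)^{1/(5+4H)}.$$
The optimal strikes are thus much more dispersed than the asset. They also favor the price levels at which the terminal volatility tends to be low.

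The constant becomes elementary for a small volatility of volatility. As $\varsigma\to0$, the function $\kappa/\varsigma^2$ converges in $L^1$, with bounded moments of all orders, to
$$\frac{16\bar\beta^2\sigma_0^{-4H}}{(2H+1)^2}\,G_{\sigma_0^2T}\big(\cdot+\sigma_0^2T/2\big).$$
Hence $\lambda^*$ tends to a normal density with variance $(5+4H)\sigma_0^2T$. The right side of (24), divided by $\sigma_0^2T$, is asymptotic to
$$\frac{8\sqrt{C_s}}{2H+1}\,(2\pi)^{1+H}\,(5+4H)^{(5+4H)/4}\ \bar\beta\,\varsigma\,T^H .$$

For $H=1/2$ we have $s=3$ and $C_3=1/15120$. Taking first $n$ large and then $\varsigma$ small, the optimal spread relative to the swap rate is about
$$15.4\ \bar\beta\,\varsigma\sqrt T\ n^{-3}.$$
In the same regime, the limit distribution of the optimal log-strikes has $\sqrt7$ times the standard deviation of the log-price.

## 8. Conclusions

In the Gaussian-driven volatility models considered here, $n$ options reduce the bid/ask spread of a weighted variance swap to order $n^{-2-2H}$, and no admissible choice of strikes, positions and dynamic strategy does better. The exponent is the same for the *CVaR* in a risk neutral market and for every other strictly compatible risk function. For the Standard Deviation in a risk neutral market, the constant and the limit distribution of the strikes are explicit.

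Some questions remain open. The exact constant has not been obtained for the *CVaR*. When the log-volatility is unbounded, the lower bounds use a polynomial limit on positions, which the portfolios of Section 4 satisfy. Options with other maturities, models with jumps, and the Heston and rough Heston models are not covered.

## References

Angenent, S., 1988. The zero set of a solution of a parabolic equation. Journal für die reine und angewandte Mathematik 390, 79–96.

Artzner, P., Delbaen, F., Eber, J.M., Heath, D., 1999. Coherent measures of risk. Mathematical Finance 9, 203–228.

Balbás, A., Balbás, R., Garrido, J., 2010. Extending pricing rules with general risk functions. European Journal of Operational Research 201, 23–33.

Bayer, C., Friz, P., Gatheral, J., 2016. Pricing under rough volatility. Quantitative Finance 16, 887–904.

Broadie, M., Jain, A., 2008. Pricing and hedging volatility derivatives. Journal of Derivatives 15 (3), 7–24.

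Carr, P., Madan, D., 1998. Towards a theory of volatility trading. In: Jarrow, R. (Ed.), Volatility. Risk Books, 417–427.

Chatziandreou, K., Karbach, S., 2026. Semi-static variance-optimal hedging of covariance risk in multi-asset derivatives. arXiv:2603.25320.

Cohn, H., Kumar, A., 2007. Universally optimal distribution of points on spheres. Journal of the American Mathematical Society 20, 99–148.

Dana, R.A., 2005. A representation result for concave Schur concave functions. Mathematical Finance 15, 613–634.

Davis, M., Obłój, J., Raval, V., 2014. Arbitrage bounds for prices of weighted variance swaps. Mathematical Finance 24, 821–854.

Demeterfi, K., Derman, E., Kamal, M., Zou, J., 1999. A guide to volatility and variance swaps. Journal of Derivatives 6 (4), 9–32.

Di Tella, P., Haubold, M., Keller-Ressel, M., 2020. Semistatic and sparse variance-optimal hedging. Mathematical Finance 30, 403–425.

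Di Tella, P., Keller-Ressel, M., Ongarato, B., 2026. Three options are roughly enough: Variance-optimal semi-static hedging in the rough Heston model. arXiv:2610.13543.

Föllmer, H., Sondermann, D., 1986. Hedging of non-redundant contingent claims. In: Contributions to Mathematical Economics. North-Holland, 205–223.

Hull, J., White, A., 1987. The pricing of options on assets with stochastic volatilities. Journal of Finance 42, 281–300.

Lieberman, G.M., 1996. Second Order Parabolic Differential Equations. World Scientific.

Ma, J., Deng, D., Zheng, H., 2016. Convergence analysis and optimal strike choice for static hedges of general path-independent pay-offs. Quantitative Finance 16, 593–603.

Neuberger, A., 1994. The log contract. Journal of Portfolio Management 20 (2), 74–80.

Nualart, D., 2006. The Malliavin Calculus and Related Topics, second ed. Springer.

Rockafellar, R.T., Uryasev, S., Zabarankin, M., 2006. Generalized deviations in risk analysis. Finance and Stochastics 10, 51–74.

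Romano, M., Touzi, N., 1997. Contingent claims and market completeness in a stochastic volatility model. Mathematical Finance 7, 399–412.

Sacks, J., Ylvisaker, D., 1966. Designs for regression problems with correlated errors. Annals of Mathematical Statistics 37, 66–89.

Scott, L.O., 1987. Option pricing when the variance changes randomly: Theory, estimation, and an application. Journal of Financial and Quantitative Analysis 22, 419–438.

Stein, M.L., 1995. Predicting integrals of stochastic processes. Annals of Applied Probability 5, 158–170.

Zhensykbaev, A.A., 1981. Monosplines of minimal norm and the best quadrature formulae. Russian Mathematical Surveys 36 (4), 121–180.
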